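# Truthful Token Auctions Close at the First Token

Claude

*Autonomous unpublished manuscript*

## Abstract

Token-level advertising lets advertisers report throughout generation, so that the auction can evolve with the text. We show that dominant-strategy truthfulness and efficiency together rule this out. Our main result covers the whole model of Liu et al. (2026), with arbitrary messages, randomization, payments and feasible allocations. Suppose a mechanism guarantees a fraction $\rho$ of the optimal regularized welfare, up to an additive constant. Then everything rivals say after the first token can move at most $(1-\rho)K/(K-1)$ of an advertiser's allocation, where $K$ is the vocabulary size. This bound is tight. Apart from ties, every single-winner mechanism with a bounded welfare gap is therefore a sealed-bid auction whose winner writes the response alone. For soft-value reports we determine all such mechanisms. When all advertisers benefit from the response, no welfare assumption is needed: whatever the payments, truthful aggregation of soft-value reports is a random dictatorship with fixed weights on all but the last token.

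## 1 Introduction

> *"The beginning is the most important part of any work."*
> — Plato, *Republic*, Book II

A search page has its slots before they are sold. A generated answer does not, and it is natural to hope that the auction can unfold together with the text. Advertisers would speak at every token, the platform would learn whose product suits the developing answer, and the winner would emerge at the end.

Dütting et al. [2] introduced auctions that operate token by token, with incentive guarantees for a single step. Liu et al. [1] formulated the problem for whole responses. In their model, advertisers send messages at every prefix, truthful reporting must be a dominant strategy (Markov DSIC), and the objective is KL-regularized welfare. Their Latent Advertiser Mixture Auction (LAMA) comes within $\beta\log n$ of the optimum, for $n$ advertisers and regularization weight $\beta$. The basic question about the paradigm remains: which mechanisms does the model contain, and what can they do that an auction held before generation cannot?

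LAMA offers a clue. Its joint law of winner and response [1, Lemma 4] is the law obtained by drawing one advertiser at the outset and letting it write the whole answer. One would expect other designs to make real use of later reports, by reconsidering the winner or handing the text to a second advertiser halfway. We prove that no truthful mechanism with a bounded welfare gap can do so.

The obstacle is a conflict between two kinds of influence. Suppose that an advertiser's report helps decide whether a prefix is reached, and that its rivals' messages at that prefix then change what it receives. Whether the prefix is worth its price depends on messages that have not been sent, so no report is best against all of them. A randomized mechanism can contain both kinds of influence, but we show that they occupy disjoint portions of probability. Efficiency requires that a sufficiently high value can buy the first token, and this leaves no portion for the rivals.

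We make four contributions.

1. **A structure theorem.** In every Markov DSIC mechanism, each portion of an advertiser's allocation has a closing prefix. The advertiser cannot steer toward that prefix, and rivals have no effect after it (Theorem 1).
2. **A tight trade-off.** A welfare guarantee $\rho$ limits the influence of all later reports to $(1-\rho)K/(K-1)$ (Theorem 2). Versions of this hold under ex-post and approximate truthfulness.
3. **Characterization for one winner.** A bounded welfare gap forces a sealed-bid auction followed by delegation to the winner (Theorem 3). With soft-value reports, the only remaining design choice is an auction for the first token (Theorem 4).
4. **Shared responses and conversations.** Truthful pooling of next-token distributions is a random dictatorship, even with payments (Theorem 5). In conversations, closing early can lose a factor $\Omega(n)$ of advertiser value (Corollary 1).

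## 2 Model

We use the model of [1] and fix the query.

**Responses.** Prefixes form a finite tree with root $\emptyset$ and leaf set $\mathcal L$. There are $K\ge2$ possible first tokens. We write $s\preceq u$ if $s$ is a prefix of $u$, and $\mathcal L(u)$ for the responses that extend $u$. For a first token $a$, we call $\mathcal L(a)$ *branch* $a$ and denote its indicator by $\mathbf 1_a$. The reference model induces a law $P_0$ with full support on $\mathcal L$.

**Advertisers.** Each advertiser $i\in\mathcal N=\{1,\dots,n\}$, $n\ge2$, has a private type $r_i\in\mathbb R_{\ge0}^{\mathcal L}$. Its restriction to $\mathcal L(u)$ is $r_i|_u$. An outcome is a response $\ell$ and an allocation $\lambda\in\Lambda\subseteq[0,1]^n$. It is worth $\lambda_ir_i(\ell)$ to advertiser $i$, and utilities are quasi-linear. We assume $\bar\lambda_i:=\sup_{\lambda\in\Lambda}\lambda_i>0$.

The *single-winner* setting is $\Lambda=\Delta(\mathcal N)$. The *shared-response* setting is $\Lambda=\{(1,\dots,1)\}$.

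**Sequential mechanisms.** At each non-terminal prefix, every advertiser sends a private message. The next-token distribution, the payments and the final allocation are arbitrary functions of the history. Advertisers observe only the prefix, so a strategy assigns a message to each prefix. The message at $\emptyset$ is the *opening*. A reporting rule assigns a truthful strategy to each type. All spaces are standard Borel and all rules are measurable. Private platform coins are allowed; for convex $\Lambda$ they can be removed by conditioning on the history.

Whether a message is legal may depend on the prefix and on the sender's earlier messages, as with LAMA's ledger. A strategy is *feasible* if it is always legal. (In [1], legality may also depend on rivals' messages. Our proofs then apply unchanged to rival profiles that are legal against every truthful strategy of the advertiser under study.)

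**Allocations.** Let advertiser $i$ report as type $r$ while its rivals follow a feasible profile $\sigma$. Define

$$\alpha_i(\ell;r,\sigma)=\mathbb E\big[\lambda_i\,\mathbf 1\{\text{the response is }\ell\}\big].$$

Let $p_i(r,\sigma)$ be its expected payment, and put $U_i(r;\sigma)=\alpha_i(r,\sigma)\cdot r-p_i(r,\sigma)$. Let $x(a)$ be the probability that the first token is $a$. Two facts follow from the timing.

- **(L1)** $\alpha_i(\ell)$ depends only on messages sent at prefixes of $\ell$.
- **(L2)** $x$ depends only on the openings, and $\sum_{\ell\in\mathcal L(a)}\alpha_i(\ell)\le x(a)$.

**Definition 1 (Incentives).** A mechanism is *dominant* if, for all $i$, all types $r,r'$ and all feasible $\sigma$,

$$U_i(r';\sigma)\ \ge\ U_i(r;\sigma)+\alpha_i(r,\sigma)\cdot(r'-r).\tag{1}$$

It is *ex-post truthful* if (1) holds whenever $\sigma$ is truthful for some rival types.

Inequality (1) says that type $r'$ gains nothing by imitating $r$. Every Markov DSIC mechanism of [1] is dominant. We do not assume individual rationality.

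**Ties.** An indifferent advertiser may receive any of several allocations. For strictly positive $r$, we resolve ties against it by setting

$$\bar\alpha_i(\ell;r,\sigma)=\lim_{\varepsilon\downarrow0}\alpha_i(\ell;r-\varepsilon\mathbf 1_\ell,\sigma).$$

Advertiser $i$ is *untied* if $r>0$ and $U_i(\cdot;\sigma)$ is differentiable at $r$. In that case $\bar\alpha_i=\alpha_i$. A type profile is *generic* if every advertiser is untied under truthful play. Almost every profile is generic (Lemma 1).

**Welfare and steering.** If $P$ is the law of the response, regularized welfare is

$$\mathrm{SW}=\sum_i\alpha_i\cdot r_i-\beta\,\mathrm{KL}(P\,\|\,P_0).$$

Let $\mathrm{OPT}$ be its supremum over all response laws and allocations. For $\rho\in[0,1]$, a mechanism is *$\rho$-efficient* if there is a constant $C$ such that truthful play gives $\mathrm{SW}\ge\rho\,\mathrm{OPT}-C$ at every type profile. LAMA is $1$-efficient with $C=\beta\log n$.

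**Definition 2 (Steering power).** The steering power of a mechanism is

$$\kappa=\inf_{i,\;b,\;(r_i,r_{-i})}\ \sup_{t\ge0}\ x\big(b\mid r_i+t\mathbf 1_b,\ r_{-i}\big),$$

where $b$ ranges over first tokens. The mechanism is *responsive* if $\kappa=1$.

Responsiveness asks only that a high enough value can buy the first token. Every $\rho$-efficient mechanism has $\kappa\ge\rho$ (Lemma 2). In particular, any bounded welfare gap implies responsiveness.

## 3 The Closing Time of a Token Auction

Our first result needs no assumption on welfare.

**Theorem 1 (Closing time).** *In every dominant mechanism, for every advertiser $i$, response $\ell$, type $r>0$ and feasible $\sigma$,*

$$\bar\alpha_i(\ell;r,\sigma)=\sum_{u\preceq\ell}\gamma_u(\ell;r,\sigma).$$

*Here each $\gamma_u\ge0$ depends on $r$ only through $r|_u$, and on $\sigma$ only through the messages at prefixes $s\preceq u$.*

We say that the portion $\gamma_u$ *closes at $u$*. It is unaffected by how the advertiser compares $u$ with the rest of the tree, and by anything rivals say after $u$. The theorem also holds, with the same proof, when values are restricted to a bounded interval $[0,R]$.

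**Late influence.** Let $\sigma$ and $\sigma'$ be feasible rival profiles with the same openings, and suppose these openings are truthful for some rival types. Define

$$I_i(r;\sigma,\sigma')=\sum_{\ell}\big(\bar\alpha_i(\ell;r,\sigma)-\bar\alpha_i(\ell;r,\sigma')\big)^+ .$$

This is the most that advertiser $i$ loses, on any set of responses, when its rivals switch from $\sigma$ to $\sigma'$.

**Theorem 2 (Efficiency closes the auction).** *For every $\Lambda$, every reporting rule and every dominant mechanism,*

$$I_i(r;\sigma,\sigma')\ \le\ (1-\kappa)\,\frac K{K-1}.\tag{2}$$

*Hence a $\rho$-efficient mechanism has late influence at most $(1-\rho)K/(K-1)$, and a mechanism with a bounded welfare gap has none.*

*The bound is tight. For responses of any fixed length $L\ge2$ and every $\rho\in[1/K,1]$, it is attained by a single-winner, $\rho$-efficient mechanism that is Markov DSIC and individually rational.*

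*Proof sketch for Theorems 1 and 2.* Change the rivals' messages only at and below $u$. This changes the allocation only on $\mathcal L(u)$. The allocation is the gradient of utility, so the change in utility is a function of $r|_u$ alone. Differentiating, the change in allocation is also a function of $r|_u$ alone.

Rivals can therefore affect only the mass that stays in $\mathcal L(u)$ however the advertiser values the other responses. Peeling off this mass along a path gives Theorem 1. When $u$ is a first token, the advertiser can push mass out of $\mathcal L(u)$ by raising its value for another branch. This gives (2). ∎

**Weaker incentive requirements.** The trade-off persists without dominance for natural reports. Call a reporting rule *branchwise* if the opening lists one summary of $r_i|_a$ for each branch $a$, and all messages inside branch $a$ depend only on $r_i|_a$. Examples are reporting each child's soft value, its best achievable value, or its expected value under a fixed policy.

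**Proposition 1 (Ex-post truthfulness).** *Inequality (2) holds for truthful $\sigma,\sigma'$ in every ex-post truthful mechanism, provided that either (a) the reporting rule is branchwise, or (b) the response is shared.*

Learned reports are only approximately truthful. The next result shows that the collapse is stable when measured by the advertiser's gain from a change in its rewards. Under exact truthfulness, this gain is an average of allocations (Lemma 1).

**Proposition 2 (Approximate truthfulness).** *Suppose a $1$-efficient mechanism satisfies (1) up to an additive $\delta\in(0,1]$. Let $\sigma,\sigma'$ share the truthful openings of types $r_{-i}$. Then for every type $r_i$ and every $f\in[0,1]^{\mathcal L}$,*

$$\Big|\big[U_i(r_i+f;\sigma)-U_i(r_i;\sigma)\big]-\big[U_i(r_i+f;\sigma')-U_i(r_i;\sigma')\big]\Big|=O(\delta^{1/3}).$$

*The constant depends only on $C$, $\beta$, $\bar\lambda_i$, $\sum_j\|r_j\|_\infty$ and the reference law of the first token.*

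## 4 Implications for Design

### 4.1 One Winner

Theorem 2 says that rivals cannot affect an advertiser after the opening. With one winner, the advertiser cannot affect its own chance of winning either.

**Theorem 3 (Sealed bids, then delegation).** *Every responsive, dominant, single-winner mechanism has the same joint law of winner and response, at every generic profile, as a procedure of the following form.*

1. *Draw the winner $I$ and the first token from a distribution that depends only on the openings.*
2. *Draw each later token from a distribution that depends only on the openings, the identity of $I$, the prefix, and the reports of $I$ so far.*

The losers need never be consulted again. Any information about them that shapes the outcome must already be in the sealed bids.

### 4.2 Soft-Value Reports

The reports in [1] are the soft values of the children of the current prefix. The soft value of $u$ and the associated policy are

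$$V_i(u)=\beta\log\sum_{\ell\in\mathcal L(u)}P_0(\ell\mid u)\,e^{r_i(\ell)/\beta},\qquad \pi_i(\ell\mid u)=P_0(\ell\mid u)\,e^{(r_i(\ell)-V_i(u))/\beta}.$$

The opening is thus $v_i=(V_i(a))_a$.

A *first-token auction* is a one-shot mechanism that chooses a pair $(I,a)$ and prices. Bidder $i$ values the pair $(i,a)$ at $v_i(a)\ge0$, and values pairs with another winner at zero.

**Theorem 4 (All responsive soft-value mechanisms).** *Consider a responsive, ex-post truthful mechanism with soft-value reports.*

*(i) For every $\Lambda$ and every profile with $r_i>0$, there are numbers $c_i(a)\le x(a)$ such that*

$$\alpha_i(\ell)=c_i(a)\,\pi_i(\ell\mid a)\qquad\text{for all }\ell\in\mathcal L(a).$$

*(ii) With one winner, there is a responsive truthful first-token auction whose outcome on the bids $v$ is $c$ at every generic profile.*

*Conversely, take any responsive truthful first-token auction. Complete the response with $\pi_I(\cdot\mid a)$, and charge the winner an additional $\beta\log\big(\pi_I(\ell\mid a)/P_0(\ell\mid a)\big)$. With messages restricted to nonnegative Bellman-consistent vectors, this is a responsive dominant mechanism.*

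The design problem thus shrinks from $|\mathcal L|$ parameters per advertiser to $K$. LAMA is the member of this family with $c_i(a)\propto P_0(a)e^{v_i(a)/\beta}$. A second-price auction on the root values $V_i(\emptyset)$, followed by the winner's policy and the same kind of surcharge, is another. It has the same worst-case guarantee, since its welfare is $\max_iV_i(\emptyset)\ge\mathrm{OPT}-\beta\log n$. These facts are consistent with the experiments in [1], whose allocate-before baselines choose the winner uniformly at random.

Natural improvements fall outside the family. Keeping LAMA's text but awarding it to the advertiser with the highest realized value can only raise welfare. That rule is responsive and violates (i), so no payments make it truthful.

Part (i) also limits extensions to several winners. For positive types,

$$\mathbb E\big[\min(\lambda_i,\lambda_j)\big]\le\sum_a x(a)\sum_{\ell\in\mathcal L(a)}\min\big(\pi_i(\ell\mid a),\pi_j(\ell\mid a)\big),$$

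where $\lambda$ denotes the expected allocation given the response. Two advertisers can appear together only to the extent that they would have written the same text on their own.

### 4.3 Shared Responses

In the token auctions of [2], the text itself is the good, and every advertiser benefits from it. Here we can drop responsiveness. We can also allow *lookahead $k$*: at each prefix, advertisers report the soft values of all descendants at most $k$ tokens ahead. Lookahead $1$ amounts to reporting a root value and the next-token distributions of $\pi_i$.

**Theorem 5 (Random dictatorship with money).** *Let the responses be all strings of length $L$ over $K\ge3$ tokens, and let $1\le k<L$. Consider any ex-post truthful shared-response mechanism with soft-value reports of lookahead $k$. There are constants $\mu_0,\dots,\mu_n\ge0$ summing to one such that, for almost every type profile, the law of the first $L-k$ tokens is*

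$$\mu_0G_0+\sum_{i\in\mathcal N}\mu_i\,G_i(r_i).$$

*Here $G_0$ is a fixed distribution, and the distribution $G_i(r_i)$ depends only on advertiser $i$'s type.*

Some advertiser has $\mu_i\le1/n$, and no value, however large, buys it a greater share. Both features of the statement occur. A fixed mixture $\sum_i\mu_i\pi_i$ is truthful if the selected advertiser pays $\beta\log(\pi_i(\ell)/P_0(\ell))$. A fixed prefix followed by a VCG auction over the last $k$ tokens is also truthful.

The linear and log-linear rules of [2], with fixed positive weights, are not of this form when $L\ge3$. Linear pooling gives the first two tokens a law with cross terms $\pi_i(a)\pi_j(a'\mid a)$. Log-linear pooling is already non-additive at the first token. So neither is truthful for whole responses under any payments, once the policies $\pi_i$ are private. This does not conflict with [2], where the models are public and only scalar bids are strategic.

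### 4.4 Conversations

Theorems 1–3 still apply when the user takes some of the steps, since this only restricts the token rule. Closing early then has a large cost.

Consider the following conversation. The platform chooses a first token $a$, and the user gives a uniformly random reply $y\in\{1,\dots,Y\}$. Advertisers report again, and a single winner is shown. Draw types as

$$r_i(a,y)=X_{i,y}+\xi_{i,a,y},$$

where the $X_{i,y}$ are Bernoulli$(1/n)$, the $\xi_{i,a,y}$ are uniform on $(0,1/n)$, and all are independent.

**Corollary 1 (The price of closing early).** *Suppose each advertiser's opening has mutual information at most $B$ nats with $X_i=(X_{i,y})_y$. Then every responsive dominant mechanism has expected advertiser value at most*

$$\frac2n+\sqrt{\frac{nB}Y}.$$

*A second-price auction held after the reply, with no openings, obtains at least $1-1/e$.*

The number $Y$ of replies is exponential in their length. Unless openings are exponentially long, a dominant mechanism cannot both let advertisers buy the start of a conversation and allocate according to what the user says next.

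## 5 Related Work

Mechanisms for generated advertising operate on tokens [2], on retrieved segments [4], or on complete candidate responses [3]. The model, the soft-value reports and the convex potential behind LAMA are due to Liu et al. [1]. These papers construct mechanisms and establish their properties, and [2] also characterizes monotone aggregation of a single token under scalar bids. We know of no earlier characterization of token-level mechanisms that are truthful for whole responses. Dynamic mechanisms such as the dynamic pivot mechanism [5] do use later reports. They require only periodic ex-post truthfulness and elicit full current types.

The closest earlier structure theorem is due to Dobzinski, Ron and Vondrák [6]. They show that deterministic dominant-strategy combinatorial auctions for general valuations are "semi-simultaneous". Their argument, like that of Rubinstein et al. [7], lets opponents behave differently in different subtrees. Our splicing lemma borrows this idea. Qiu [8] recently sharpened the resulting communication bounds, for deterministic mechanisms and for lotteries over them. The analysis of mechanisms that are dominant only in expectation is named in [6] as an open direction. Our setting is different, but our theorems concern that class. They also need no public messages, since rivals see only tokens, and they give an exact decomposition with a tight trade-off.

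The convexity and envelope facts we use are standard [9, 10]. Responsiveness is a first-token version of the player decisiveness used in proofs of Roberts' theorem [11, 12]. Theorem 5 resembles Gibbard's theorem on strategyproof lotteries [13], with local reports playing the role of the ban on money. Its proof compares two agents' rates of substitution, in the spirit of Jehiel et al. [14].

## 6 Conclusion

In a dominant-strategy token auction, an advertiser's power to steer the text and its rivals' power to respond later draw on the same probability. A bounded welfare gap gives all of it to the first, so the auction is over when the first token appears. A design in which competition continues during generation must give up part of the welfare guarantee, at the rate in Theorem 2, or leave the incentive notions treated here. Our results do not address Bayesian incentive compatibility, or ex-post truthful single-winner mechanisms whose reports are not branchwise. These are the natural places to look for such designs.

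## A Proofs

We drop the subscript $i$ when only one advertiser is under study.

**Lemma 1 (Envelope).** *If (1) holds for $\sigma$, then $U(\cdot;\sigma)$ is convex, and for all types $r$ and $r+h$,*

$$U(r+h;\sigma)-U(r;\sigma)=\int_0^1\alpha(r+\tau h,\sigma)\cdot h\,d\tau.\tag{3}$$

*For $r>0$, $\bar\alpha(\ell;r,\sigma)$ is the left partial derivative of $U(\cdot;\sigma)$ in coordinate $\ell$. It satisfies $0\le\bar\alpha\le\alpha$, and $\bar\alpha=\alpha$ when the advertiser is untied. In an ex-post truthful mechanism, almost every profile is generic.*

*Proof.* By (1), $U$ is a supremum of affine functions and $\alpha$ is a bounded selection of its subgradients. A convex function on a segment is the integral of any such selection, which gives (3). In one variable the selection is nondecreasing, and its left limit is the left derivative. A convex function is differentiable almost everywhere, and at such points the subgradient is unique. The last claim follows by Fubini's theorem. ∎

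**Lemma 2 (Efficiency implies steering).** *In a $\rho$-efficient mechanism, for all $t>0$,*

$$x(b\mid r_i+t\mathbf 1_b,r_{-i})\ \ge\ \rho-\frac{C+\beta\log(1/P_0(b))+\sum_j\|r_j\|_\infty}{\bar\lambda_i\,t}.$$

*In particular, $\kappa\ge\rho$.*

*Proof.* Forcing token $b$ and then following $P_0$ shows that $\mathrm{OPT}\ge\bar\lambda_it-\beta\log(1/P_0(b))$. The divergence is nonnegative, so $\mathrm{SW}\le\bar\lambda_it\,x(b)+\sum_j\|r_j\|_\infty$. Substitute both bounds into $\mathrm{SW}\ge\rho\,\mathrm{OPT}-C$. ∎

**Lemma 3 (Splicing).** *In a dominant mechanism, let $\sigma$ and $\sigma'$ agree at all proper prefixes of $u$, and let $\ell\in\mathcal L(u)$. Then*

$$\bar\alpha(\ell;r,\sigma)-\bar\alpha(\ell;r,\sigma')$$

*depends on $r>0$ only through $r|_u$.*

*Proof.* Let $\sigma''$ follow $\sigma'$ at all prefixes extending $u$, including $u$, and follow $\sigma$ elsewhere. It coincides with $\sigma'$ along every path through $u$, and with $\sigma$ along every other path. So it is feasible. By (L1), for every type, the allocation against $\sigma''$ equals the allocation against $\sigma'$ on $\mathcal L(u)$, and equals the allocation against $\sigma$ off $\mathcal L(u)$.

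Put $D(r)=U(r;\sigma)-U(r;\sigma'')$. If $h$ vanishes on $\mathcal L(u)$, the integrands in (3) for $\sigma$ and $\sigma''$ coincide. Hence $D(r+h)=D(r)$, and $D$ is a function of $r|_u$. The same is true of its left partial derivative in coordinate $\ell$. That derivative is

$$\bar\alpha(\ell;r,\sigma)-\bar\alpha(\ell;r,\sigma'')=\bar\alpha(\ell;r,\sigma)-\bar\alpha(\ell;r,\sigma').\qquad∎$$

### Proof of Theorem 1

Fix $\ell$. For $u\preceq\ell$, define

$$F_u(\ell;r,\sigma)=\inf\big\{\bar\alpha(\ell;\tilde r,\sigma):\ \tilde r>0,\ \tilde r|_u=r|_u\big\}.$$

Then $F_u\ge0$ depends on $r$ only through $r|_u$. We have $F_\emptyset=\bar\alpha$, and $F_u$ is nonincreasing along the path to $\ell$. Next put

$$H_u=\bar\alpha-F_u=\sup_{\tilde r}\big[\bar\alpha(\ell;r,\sigma)-\bar\alpha(\ell;\tilde r,\sigma)\big],$$

with the supremum over the same types $\tilde r$. By Lemma 3, each bracket is unchanged when $\sigma$ is replaced by a profile that agrees with it at the proper prefixes of $u$. So $H_u$ depends on $\sigma$ only through those messages.

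For $u\ne\ell$, let $u^+$ be the next prefix of $\ell$, and set

$$\gamma_u=F_u-F_{u^+}=H_{u^+}-H_u.$$

The first expression shows that $\gamma_u$ is nonnegative and depends on $r$ only through $r|_u$. The second shows that it depends on $\sigma$ only through messages at prefixes $s\preceq u$. Finally set $\gamma_\ell=F_\ell$, which has both properties by (L1). The sum telescopes to $F_\emptyset=\bar\alpha$. ∎

### Proof of Theorem 2

*Upper bound.* Fix a first token $b$ and $t\ge0$, and let $\ell$ lie in a branch $a\ne b$. The profiles $\sigma$ and $\sigma'$ agree at the root, and the types $r$ and $r+t\mathbf 1_b$ agree on $\mathcal L(a)$. Lemma 3 with $u=a$ gives

$$\bar\alpha(\ell;r,\sigma)-\bar\alpha(\ell;r,\sigma')=\bar\alpha(\ell;r+t\mathbf 1_b,\sigma)-\bar\alpha(\ell;r+t\mathbf 1_b,\sigma').\tag{4}$$

The right side is at most $\alpha(\ell;r+t\mathbf 1_b,\sigma)$. Let $M_a$ be the contribution of branch $a$ to $I_i(r;\sigma,\sigma')$. Let $r_{-i}$ be types whose truthful openings are those of $\sigma$. By (L2),

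$$\sum_{a\ne b}M_a\le1-x(b\mid r+t\mathbf 1_b,r_{-i}).$$

Taking the infimum over $t$ bounds the left side by $1-\kappa$. Summing over $b$ gives $(K-1)\sum_aM_a\le K(1-\kappa)$, which is (2). The statements about efficiency follow from Lemma 2.

*Tightness.* Let $\theta=(1-\rho)K/(K-1)\in[0,1]$. Each opening names a favorite response and a value for it. After the first token $a$, each advertiser names a favorite response in $\mathcal L(a)$ and a value for it.

With probability $1-\theta$, the platform runs a second-price auction on the openings and outputs the winner's response. With probability $\theta$, it emits a uniformly random first token, runs a second-price auction on the second messages, and outputs that winner's response. Each message is a bid in a separate second-price auction, so the mechanism is Markov DSIC and individually rational.

Let $W=\max_{i,\ell}r_i(\ell)$, so that $W\ge\mathrm{OPT}$. The expected advertiser value is at least $(1-\theta)W+\theta W/K=\rho W$. The divergence term is at most the constant $\beta\max_\ell\log(1/P_0(\ell))$. So the mechanism is $\rho$-efficient.

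Take $r>0$ with distinct coordinates. Let $\sigma$ be truthful for rivals of type zero. Let $\sigma'$ keep those openings but bid more than $\|r\|_\infty$ after every first token. The advertiser loses mass $\theta/K$ in each branch, so $I_i=\theta$. ∎

### Proof of Proposition 1

It suffices to establish (4), since the rest of the upper-bound proof uses nothing else about incentives.

(a) Let $\sigma$ and $\sigma'$ be truthful for $r_{-i}$ and $r'_{-i}$. For $u=a$, the splice $\sigma''$ in Lemma 3 is truthful for the types that equal $r'_{-i}$ on $\mathcal L(a)$ and $r_{-i}$ elsewhere. So (1) holds for $\sigma''$, and the proof of Lemma 3 applies.

(b) For a shared response, $\alpha\cdot\mathbf 1_b=x(b)$. This is the same against $\sigma$ and $\sigma'$, for every type of advertiser $i$. By (3), the function $D=U(\cdot;\sigma)-U(\cdot;\sigma')$ satisfies $D(r+t\mathbf 1_b)=D(r)$ for all $r$. Taking left partial derivatives gives (4). ∎

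### Proof of Proposition 2

Write $r=r_i$. Let $h\ge0$, let $M$ be a positive integer, and put $A_k=\alpha(r+kh/M,\sigma)\cdot h\in[0,\|h\|_\infty]$. Applying the approximate form of (1) in both directions on each of the $M$ steps gives

$$\frac1M\sum_{k=0}^{M-1}A_k-M\delta\ \le\ U(r+h;\sigma)-U(r;\sigma)\ \le\ \frac1M\sum_{k=1}^{M}A_k+M\delta.$$

Suppose two rival profiles give every type the same allocation on the support of $h$. Then their increments lie in the same interval, and so differ by at most $\|h\|_\infty/M+2M\delta$.

First suppose $f$ vanishes on some branch $b$. Write $J(r,\sigma)=U(r+f;\sigma)-U(r;\sigma)$. Let $\sigma''$ follow $\sigma$ in branch $b$ and $\sigma'$ in the other branches. Taking $h=f$ gives

$$|J(r,\sigma')-J(r,\sigma'')|\le1/M+2M\delta.$$

Now take $h=t\mathbf 1_b$, starting once from $r$ and once from $r+f$. This shows that $J(\cdot,\sigma)-J(\cdot,\sigma'')$ changes by at most $2t/M+4M\delta$ between $r$ and $r+t\mathbf 1_b$.

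At $r+t\mathbf 1_b$, the approximate form of (1) and (L2) place both values of $J$ in $[-\delta,\,1-x(b)+\delta]$. Here $x$ is evaluated at the type $r+f+t\mathbf 1_b$. By Lemma 2, $1-x(b)=O(1/t)$. Altogether,

$$|J(r,\sigma)-J(r,\sigma')|\le O(1/t)+(2t+1)/M+(6M+2)\delta.$$

Choose $t=\delta^{-1/3}$ and $M=\lceil\delta^{-2/3}\rceil$.

For general $f$, split it into its part on one branch and its part on the others. Each part vanishes on some branch, so the bound applies to the two increments in turn. ∎

### Proof of Theorem 3

Write $m$ for the profile of openings. By Theorem 2, applied in both directions, $\bar\alpha_i$ depends on the rivals' types only through $m_{-i}$. Integrating along coordinate segments shows that $m_{-i}$ determines $U_i$ on positive types, up to an additive constant. Hence whether $i$ is untied depends only on $(r_i,m_{-i})$.

Fix $m$. The generic profiles with openings $m$ therefore form a product set $R_1\times\dots\times R_n$, which we may assume is nonempty. On this set, $\alpha_i$ depends only on $r_i$. Put

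$$A_i(u;r_i)=\sum_{\ell\in\mathcal L(u)}\alpha_i(\ell).$$

There is exactly one winner, so

$$\sum_iA_i(u;r_i)=\Pr[\text{the response extends }u].\tag{5}$$

For a first token $u=a$, the right side is $x(a)$, which is constant on the product set. Varying one $r_i$ at a time shows that each $A_i(a;r_i)$ is constant. These constants form the distribution in step 1.

Now fix reference types $r_j^\circ\in R_j$, and apply (5) at the profile $(r_i,r^\circ_{-i})$:

$$A_i(u;r_i)=\Pr[\text{the response extends }u\mid r_i,r^\circ_{-i}]-\sum_{j\ne i}A_j(u;r_j^\circ).$$

The right side depends on $r_i$ only through the reports of $i$ at proper prefixes of $u$. When $i$ is the winner and the prefix is $u$, draw the next token $a'$ with probability $A_i(ua';r_i)/A_i(u;r_i)$. This rule has the form required in step 2. The ratios telescope along each path to reproduce $\alpha_i$. ∎

### Proof of Theorem 4

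Fix truthful rivals, and write $w(\ell)=P_0(\ell)e^{r(\ell)/\beta}$.

*Step 1: utility depends only on the opening.* Let $r$ and $\tilde r$ differ only on branch $a$ and have the same soft value $V(a)$. Choose $b\ne a$. For every $t\ge0$, the types $r+t\mathbf 1_b$ and $\tilde r+t\mathbf 1_b$ send the same messages at the root and throughout branch $b$. So they receive the same allocation on that branch. By (3), the quantity

$$\Delta=U(\tilde r+t\mathbf 1_b)-U(r+t\mathbf 1_b)$$

does not depend on $t$. By (1) in both directions and (L2),

$$|\Delta|\le\|\tilde r-r\|_\infty\,\big(1-x(b\mid r+t\mathbf 1_b,r_{-i})\big).$$

Responsiveness gives $\Delta=0$. Changing one branch at a time, we conclude that $U(r)=\varphi(v)$ for some function $\varphi$ of the opening $v$.

*Step 2: part (i).* Let $r>0$, and take distinct $\ell,\ell'\in\mathcal L(a)$. For small $\varepsilon$ of either sign, define $r^\varepsilon$ by adding $\varepsilon$ to $w(\ell)$ and subtracting $\varepsilon$ from $w(\ell')$. This preserves the opening. By (1) and Step 1,

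$$0\ \ge\ \alpha(r)\cdot(r^\varepsilon-r)=\beta\varepsilon\left(\frac{\alpha(\ell)}{w(\ell)}-\frac{\alpha(\ell')}{w(\ell')}\right)+O(\varepsilon^2).$$

So $\alpha/w$ is constant on branch $a$. Since $\pi_i(\cdot\mid a)$ is proportional to $w$ there, (i) follows, with $c_i(a)\le x(a)$ by (L2).

*Step 3: part (ii).* Restrict the mechanism to types that are constant on each branch. The type with value $v_j(a)$ on branch $a$ has opening $v_j$. The restriction is a responsive truthful first-token auction. Call its allocation $c^\circ(v)$.

Let $r$ be a generic profile with openings $v$. Soft-value reports are branchwise, so Proposition 1(a) applies. It shows that replacing the rivals by branch-constant types with the same openings changes $U_i$ only by a constant on positive types. Hence $c_i^\circ(v)$ is a subgradient of $\varphi$ at $v_i$.

For small $t\in\mathbb R^K$ we have $\varphi(v_i+t)=U_i(r_i+\sum_at_a\mathbf 1_a)$. Since $i$ is untied, $\varphi$ is differentiable at $v_i$ with gradient $(c_i(a))_a$. Therefore $c_i=c_i^\circ(v)$.

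*Step 4: the converse.* Every feasible strategy is the truthful strategy of some type $\hat r$, namely its terminal reports. Let $\hat v$ and $\hat\pi$ be that type's opening and policy. If the advertiser wins with first token $a$, its expected value net of the surcharge is

$$\mathbb E_{\hat\pi(\cdot\mid a)}[r(\ell)]-\beta\,\mathrm{KL}\big(\hat\pi(\cdot\mid a)\,\|\,P_0(\cdot\mid a)\big)=v(a)-\beta\,\mathrm{KL}\big(\hat\pi(\cdot\mid a)\,\|\,\pi(\cdot\mid a)\big).$$

This is at most $v(a)$, with equality when $\hat r=r$. So the deviation earns at most what bidding $\hat v$ earns in the first-token auction, and bidding $v$ is optimal there. Responsiveness is inherited, because adding $t\mathbf 1_b$ to $r$ adds $t$ to $v(b)$. ∎

### Proof of Theorem 5

Let $P_\ell(r)$ be the probability of response $\ell$. It is a bounded measurable function on $\Omega=(0,\infty)^{\mathcal N\times\mathcal L}$. Write $\partial_{i,y}$ for the derivative in $r_i(y)$, in the sense of distributions. The *stem* of a response is its first $L-k$ tokens. Two responses are *siblings* if they differ only in the last token, in which case they have the same stem. Fix $i\ne j$, and define

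$$T_{\ell yz}=\partial_{i,y}\,\partial_{j,z}P_\ell\qquad(\ell,y,z\in\mathcal L).$$

*Step 1: $T$ is symmetric.* For each fixed $r_{-i}$, Lemma 1 gives $P=\nabla U_i$ almost everywhere. Testing against a smooth function and integrating over $r_{-i}$ gives $\partial_{i,y}P_\ell=\partial_{i,\ell}P_y$. Likewise $\partial_{j,z}P_\ell=\partial_{j,\ell}P_z$. So $T$ is invariant under all permutations of its three indices.

*Step 2: $T_{\ell yz}=0$ when $\ell$ and $y$ have different stems.* Let $y'$ be a sibling of $y$, and put $w_i=P_0e^{r_i/\beta}$. Moving weight between $w_i(y)$ and $w_i(y')$ changes only the soft values of $y$ and $y'$. These are reported only at prefixes extending their stem, and no such prefix lies on the path to $\ell$. By (L1), $P_\ell$ is unchanged. In the coordinates $r$, this says

$$\partial_{i,y'}P_\ell=\vartheta_i\,\partial_{i,y}P_\ell,\qquad\text{where }\vartheta_i=\frac{w_i(y')}{w_i(y)}.$$

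The factor $\vartheta_i$ is smooth and does not involve $r_j$. Applying $\partial_{j,z}$ gives $T_{\ell y'z}=\vartheta_iT_{\ell yz}$. The same argument for advertiser $j$, followed by $\partial_{i,z}$, gives $T_{\ell zy'}=\vartheta_jT_{\ell zy}$. By symmetry,

$$(\vartheta_i-\vartheta_j)\,T_{\ell yz}=0.$$

This holds for every sibling $y'$. So $T_{\ell yz}$ is supported on the set where $r_i-r_j$ is constant on $y$ and its siblings. Exchanging $\ell$ and $y$ gives the same condition for $\ell$ and its siblings. The two groups are disjoint. Hence the support lies in a linear subspace $S$ of codimension $d=2(K-1)\ge4$.

Let $\psi$ be a test function on $\Omega$. Let $\chi_\varepsilon$ be a smooth cutoff that equals one within distance $\varepsilon$ of $S$, vanishes beyond distance $2\varepsilon$, and has derivatives of order at most two bounded by $O(\varepsilon^{-2})$. Then

$$\langle T_{\ell yz},\psi\rangle=\langle T_{\ell yz},\chi_\varepsilon\psi\rangle=\int P_\ell\;\partial_{i,y}\partial_{j,z}(\chi_\varepsilon\psi)=O(\varepsilon^{d-2}).$$

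Letting $\varepsilon\to0$ gives $T_{\ell yz}=0$.

*Step 3: the law of the stem is additive.* For a stem $u$, let $Q_u=\sum_{\ell\in\mathcal L(u)}P_\ell$. Then

$$\partial_{i,y}\partial_{j,z}Q_u=\sum_{\ell\in\mathcal L(u)}T_{\ell yz}.$$

If $y\notin\mathcal L(u)$, every term vanishes by Step 2. If $y\in\mathcal L(u)$, Step 2 shows that the sum equals $\sum_{\ell\in\mathcal L}T_{\ell yz}$, which is zero because $\sum_\ell P_\ell=1$.

So all mixed derivatives of $Q_u$ between different advertisers vanish. Mollify $Q_u$ by averaging over small positive shifts. The result is smooth on $\Omega$ and has the same property, so it satisfies

$$Q(r)+(n-1)\,Q(r')=\sum_iQ(r_i,r'_{-i}).$$

Passing to the limit, $Q_u$ satisfies this identity for almost every pair $(r,r')$. Fixing a suitable $r'$ and subtracting essential infima, we obtain

$$Q_u(r)=e_u+\sum_ig_{i,u}(r_i)\qquad\text{almost everywhere},$$

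where each $g_{i,u}$ has essential infimum zero. Then $e_u=\operatorname{ess\,inf}Q_u\ge0$.

Finally, $\sum_uQ_u=1$. So each $\sum_ug_{i,u}(r_i)$ is almost everywhere equal to a constant $\mu_i$. Put $\mu_0=\sum_ue_u$, $G_0=e/\mu_0$ and $G_i=g_i/\mu_i$, choosing a distribution arbitrarily when its weight is zero. ∎

### Proof of Corollary 1

The prior has a density, so the profile is almost surely generic. Apply (5) with $u=(a,y)$. Its right side is $x(a)/Y$, which depends only on the openings $m$. As in the proof of Theorem 3, each $\alpha_i(a,y)$ is therefore a function of $m$ alone.

Types are independent, so

$$q_{i,y}:=\Pr[X_{i,y}=1\mid m]=\Pr[X_{i,y}=1\mid m_i].$$

The terms $\xi$ contribute at most $1/n$. The expected advertiser value is thus at most

$$\frac1n+\frac1Y\sum_y\mathbb E\max_iq_{i,y}.$$

The coordinates of $X_i$ are independent, so their mutual informations with $m_i$ sum to at most $B$. Pinsker's inequality gives $\sum_y\mathbb E(q_{i,y}-1/n)^2\le B$. By Jensen's inequality,

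$$\frac1Y\sum_y\mathbb E\max_i\Big(q_{i,y}-\frac1n\Big)\le\Big(\frac1Y\sum_{i,y}\mathbb E\big(q_{i,y}-\tfrac1n\big)^2\Big)^{1/2}\le\sqrt{\frac{nB}Y}.$$

This proves the upper bound. A second-price auction after the reply obtains value at least one whenever some $X_{i,y}=1$. That event has probability $1-(1-1/n)^n\ge1-1/e$. ∎
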